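# A Finite-Time Analysis of Feature Learning in Neural Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for neural Q-learning are usually proved by showing that the network stays close to its linearization, so they cannot explain why a network should outperform fixed features. In this paper, we analyze a regime in which the representation is learned. The states are $d$-dimensional and form a reversible Gaussian Markov chain under the learning policy, and the task depends on the $k$ slowest directions of this chain, which are unknown. We prove that semi-gradient Q-learning, with constant step sizes and no auxiliary loss, finds these directions from $\tilde O(d)$ transitions of one trajectory, whatever the reward. The same run converges to the optimal action-value function $Q^*$ under a standard regularity condition on the policy. Refitting the last layer removes that condition. The representation is learned by the bootstrap term, and this yields an exponential separation: there are problems that neural Q-learning solves in polynomial time, on which both fixed features and statistical query learners given the *exact values of $Q^*$* need exponential resources.

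## 1 Introduction

Q-learning (Watkins and Dayan, 1992) became a practical method for large problems when it was combined with deep networks (Mnih et al., 2015). The usual explanation is that the network extracts a few relevant variables from a high-dimensional observation, using only the temporal difference (TD) error.

The finite-time theory does not capture this. Cai et al. (2019) proved that neural Q-learning converges for two-layer networks and independent samples. Xu and Gu (2020) treated deep networks and Markovian data, and Ke et al. (2024) improved the rate. These results compare the output with the best function in the linearization of the network at initialization. They therefore give no advantage over linear Q-learning with random features. They also treat bootstrapping as an obstacle, so that the best possible outcome is to match regression on $Q^*$. Two questions remain. Can Q-learning provably and efficiently learn a representation that no fixed feature map provides? And is bootstrapping of any help in doing so? The second is the neural form of a question of Sutton (1999) on the efficiency of bootstrapping.

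In this paper, we answer both questions positively in a Markovian version of the Gaussian multi-index model, the standard model of feature learning in supervised problems. Our contributions are as follows.

- We show that the bootstrap term makes the first layer follow a preconditioned form of Oja's rule. The preconditioner is positive semidefinite whatever function the upper layers compute. As a result, the first layer finds the $k$ slowest directions from $\tilde O(d)$ transitions, for every reward and every discount factor (Theorem 5.3).
- We prove that the same run converges to $Q^*$, up to the approximation error of the *learned* features (Theorem 5.6). For Lipschitz tasks on the slow directions, the error is at most $\epsilon$ with a width independent of $d$ (Corollary 5.8).
- We exhibit a family of problems that the algorithm solves in polynomial time, while every fixed feature map needs exponential dimension and norm. Every statistical query learner, including gradient descent with inexact gradients on any architecture, needs exponential resources on this family even when its labels are the exact values of $Q^*$ (Theorem 5.9).

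To our knowledge, this is the first proof that a network can be exponentially easier to train on its own bootstrapped targets than on the correct answers. The price is a structured state process, whereas the linearized analyses allow general dynamics. Table 1 summarizes the comparison.

**Table 1.** Analyses of TD learning and Q-learning with trained networks or features.

| | Features | Dynamics | Guarantee |
|---|---|---|---|
| Cai et al. (2019); Xu and Gu (2020); Ke et al. (2024) | essentially fixed | general | finite-time, relative to the initial features |
| Zhang et al. (2020) | move by $O(1/s)$ at output scale $s$ | general | mean squared error $O(1/s)$ |
| Lyle et al. (2021); Tang and Munos (2023) | learned, tabular | finite chains | expected dynamics, no sample bound |
| This paper | learned | reversible Gaussian | $\tilde O(d)$ samples, exponential separations |

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that may change from line to line. They depend only on the quantities $k,|\mathcal A|,\gamma,\pi_{\min},\kappa,b$ defined below, and never on $d$.

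## 2 Related Work

**Fixed features.** The convergence of linear TD learning is due to Tsitsiklis and Van Roy (1997), with finite-time bounds by Bhandari et al. (2018). Linear Q-learning can diverge (Baird, 1995), but converges under the regularity condition of Melo et al. (2008). The neural analyses cited above extend this theory to linearized networks. Cheikhi and Russo (2023) quantify a statistical benefit of bootstrapping in tabular problems. The benefit shown here is computational.

**Neural function approximation beyond linearization.** Ollivier (2018) observed that TD learning is a gradient method on reversible chains. Brandfonbrener and Bruna (2020) proved stability properties for homogeneous networks. Mean-field analyses use a large output scale (Zhang et al., 2020), characterize stationary points (Agazzi and Lu, 2021), or require entropic relaxation to dominate the moving target (Settai et al., 2026). Li et al. (2026) follow the evolution of hidden features under TD learning and relate it to policy performance.

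**Spectral representations.** The idea that TD learning favors slow eigenfunctions of the chain is not ours. It appears in Lyle et al. (2021), Le Lan et al. (2023) and Tang and Munos (2023), for tabular features with many linear heads or auxiliary rewards. The limit is that of slow feature analysis (Wiskott and Sejnowski, 2002). We show that a single nonlinear value function suffices, and derive sample bounds and separations. Our proof uses the rule of Oja (1982) and periodic perturbations for leaving saddle points (Jin et al., 2017).

**Feature learning in supervised problems.** The cost of learning a multi-index function by gradient descent is governed by its Hermite expansion (Ben Arous et al., 2021; Damian et al., 2022). Our architecture resembles that of Bietti et al. (2023). Periodic ridge functions are known to be hard to learn (Shamir, 2018; Song et al., 2021), and our lower bounds adapt this example. Temporal dependence is known to help in learning Boolean functions from random walks (Bshouty et al., 2005; Cornacchia et al., 2026). There the information comes from increments of the labels, whereas our mechanism does not use the labels.

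## 3 Preliminaries

We consider a Markov decision process (MDP) with state space $\mathbb R^d$, a finite action set $\mathcal A$, a reward $r(x,a)\in[-1,1]$ and a discount factor $\gamma\in(0,1)$. The optimal action-value function $Q^*$ is the unique bounded fixed point of
$$\mathcal TQ(x,a)=r(x,a)+\gamma\,\mathbb E\big[\max_{a'}Q(x',a')\mid x,a\big].$$

The data are one stationary trajectory of a learning policy $\pi$ with $\pi(a|x)\ge\pi_{\min}>0$. Let $\mu$ be the law of $(x,a)$ and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For any $f$ and $p\ge1$ we have $\max_a|f(x,a)|^p\le\pi_{\min}^{-1}\sum_a\pi(a|x)|f(x,a)|^p$. Jensen's inequality and stationarity then give
$$\|\mathcal TQ-\mathcal TQ'\|_{L^p(\mu)}\le\gamma\,\pi_{\min}^{-1/p}\,\|Q-Q'\|_{L^p(\mu)}.\tag{3.1}$$

## 4 The Neural Q-Learning Algorithm

### 4.1 Q-Learning with Fixed Features

Linear Q-learning fits $\langle w,\psi(x,a)\rangle$ by moving $w$ along the TD error times $\psi(x,a)$. The analysis of Xu and Gu (2020) reduces a deep network to this case, with $\psi$ equal to the parameter gradient at initialization. The map $\psi$ is then chosen before any data are seen.

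### 4.2 Neural Q-Learning with a Learned Encoder

We use the network
$$Q(x,a;W,\theta)=\theta_a^\top\phi(Wx).$$
The *encoder* $W\in\mathbb R^{k\times d}$, with $k<d$, has orthonormal rows. The map $\phi:\mathbb R^k\to\mathbb R^m$ consists of the hidden layers, of any depth, which keep their initial weights. We set its Jacobian to zero where it does not exist. The last layer is $\theta=(\theta_a)_{a\in\mathcal A}$, and $\bar\theta$ denotes the average of the $\theta_a$.

The last layer starts at $\theta_{0,a}=\Lambda v$ for all $a$, where $v\in\mathbb R^m$ and $\Lambda\ge1$ is the initialization scale. For a radius $R\ge1$, it is constrained to
$$\Theta=\Big\{\theta:\ |\bar\theta|\le2\Lambda R,\ \ \sum_a|\theta_a-\bar\theta|^2\le R^2\Big\}.$$

Our main example is the *random ReLU head*
$$\phi_j(y)=m^{-1/2}\max\{0,\,p_j^\top y+q_j\},\qquad v\sim N(0,I_m),$$
with independent $p_j$ uniform on the unit sphere and $q_j\sim N(0,1)$.

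Let $\operatorname{polar}(X)$ be a matrix with orthonormal rows nearest to $X$ in Frobenius norm. It equals $(XX^\top)^{-1/2}X$ when $X$ has full row rank.

**Algorithm 1 (Neural Q-learning with a learned encoder).** Start from $\theta_0$ and any $W_0$ with orthonormal rows. For $t=0,\dots,T-1$:

1. Follow $\pi$ for $n$ further transitions $(x_i,a_i,r_i,x_{i+1})$.
2. Compute $\Delta_i=r_i+\gamma\max_aQ(x_{i+1},a;W_t,\theta_t)-Q(x_i,a_i;W_t,\theta_t)$.
3. Set $(g_t^W,g_t^\theta)=n^{-1}\sum_i\Delta_i\nabla_{(W,\theta)}Q(x_i,a_i;W_t,\theta_t)$.
4. Update
$$\theta_{t+1}=\Pi_\Theta\big((1-\eta\lambda)\theta_t+\eta g_t^\theta\big),\qquad W_{t+1}=\operatorname{polar}\big(W_t+\eta'g_t^W+\varsigma_t\Xi_t\big).$$

Here $\Pi_\Theta$ is the Euclidean projection and $\Xi_t$ is a fresh standard Gaussian matrix. We take $\varsigma_t=\varsigma$ if $t\equiv\ell\pmod{2\ell+1}$, and $\varsigma_t=0$ otherwise.

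This is the projected semi-gradient method of Xu and Gu (2020), with minibatches, weight decay, one constant step size per trained layer, and an occasional small perturbation. Both layers are trained at every iteration. There is no target network, auxiliary task or pretraining.

## 5 Convergence Analysis of Neural Q-Learning

### 5.1 The Slow Subspace and the Learned Function Class

**Assumption 5.1.** Under $\pi$, the states have the law of
$$x_0\sim N(0,I_d),\qquad x_{i+1}=Ax_i+(I-A^2)^{1/2}\xi_i,$$
with independent standard Gaussian $\xi_i$. The matrix $A$ is symmetric and unknown. For some $\kappa>0$, its eigenvalues satisfy
$$1-\kappa\ge\rho_1\ge\dots\ge\rho_d\ge\kappa,\qquad\rho_i-\rho_{i+1}\ge\kappa\quad(i\le k).$$

The assumption concerns only the average of the transition kernels over $\pi$. The individual kernels need not be Gaussian. For instance, the action may select the direction of a random push.

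Let $U=(u_1,\dots,u_k)$ contain the top $k$ eigenvectors of $A$, and call $z=U^\top x$ the *slow coordinates*. Our benchmark is the approximation error of a network whose encoder already equals $U^\top$, up to an orthogonal matrix $O$:
$$\epsilon_{\rm app}=\sup_{O}\ \min_{|\theta|\le R}\big\|Q(\cdot\,;OU^\top,\theta)-Q^*\big\|_\mu .$$
It replaces the approximation error of the linearized class in earlier work.

### 5.2 The Main Theory

For a Lipschitz function $V:\mathbb R^k\to\mathbb R$ and a symmetric matrix $0\preceq S\preceq I$, define
$$B_V(S)=\mathbb E\big[\nabla V(y)\nabla V(y')^\top\big],$$
where $y,y'$ are jointly Gaussian, each standard, with cross-covariance $S$.

**Assumption 5.2.** The map $\phi$ is $1$-Lipschitz, $|\phi(0)|\le1$ and $|v|\le R$. For some $b\in(0,1]$, the function $V_0=v^\top\phi$ satisfies $B_{V_0}(\kappa I)\succeq bI$ and $\mathbb E|\nabla V_0(y)|^2\le1/b$.

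By the Hermite expansion in Appendix A.2, such a $b$ exists unless $V_0$ is constant along some direction. Lemma 6.5 verifies the assumption for the random ReLU head, with $b$ independent of the width.

Given $\epsilon,\delta\in(0,1)$, we choose the parameters in terms of a small number $\alpha$:
$$
\begin{aligned}
&\lambda=c\epsilon^2/R^2,&&J=\lceil C\delta^{-1}\lambda^{-k-2}\rceil,&&\ell=\lceil C\alpha^{-1}\lambda^{-2}\log(d/\alpha)\rceil,\\
&T_1=(2\ell+1)J,&&\eta=c/(RT_1),&&T=2\lceil C(\eta\lambda)^{-1}\log(d/\alpha)\rceil,\\
&\Lambda=\sqrt d/\alpha^4,&&\eta'=\alpha/\Lambda^2,&&\varsigma=\alpha^3/\sqrt d,
\end{aligned}\tag{5.1}
$$
and $n=\lceil CdT\delta^{-1}\alpha^{-8}\log(dT/\delta)\rceil$. The constants are fixed in this order, each $c$ sufficiently small and each $C$ sufficiently large.

Finally, set $\alpha=(\epsilon\delta/(2R\log d))^C$. Since $T\le CRJ\alpha^{-1}\lambda^{-3}\log^2(d/\alpha)$, a large enough exponent ensures
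$$\alpha^2R^4T\le c\delta\lambda^3,\qquad\text{and hence}\qquad\alpha R^4\le c\lambda^5,\tag{5.2}$$
with $c$ as small as we need. The total number of transitions satisfies
$$nT\le d\,\Big(\frac{2R\log d}{\epsilon\delta}\Big)^C.\tag{5.3}$$

**Theorem 5.3 (the representation is learned).** Suppose that Assumptions 5.1 and 5.2 hold. For every reward and every $\gamma\in(0,1)$, Algorithm 1 with the parameters above satisfies, with probability at least $1-\delta$,
$$\min_{O\text{ orthogonal}}\|W_t-OU^\top\|_F\le C\sqrt\lambda\le\epsilon/R\qquad\text{for all }T_1\le t\le T.$$

**Remark 5.4.** No condition is placed on the Hermite expansion of $r$ or $Q^*$. The initial outputs are large compared with the rewards, so the encoder is driven by the network's own predictions at the next state. The representation is kept even if the last layer fails to converge.

For the values to converge, we need a regularity condition on the learning policy.

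**Assumption 5.5.** $\beta:=1-\gamma/\sqrt{\pi_{\min}}>0$.

This is the feature-independent form of the condition of Melo et al. (2008), a version of which is assumed by Xu and Gu (2020). For policy evaluation, where $|\mathcal A|=1$, it holds for every $\gamma$.

**Theorem 5.6 (convergence to $Q^*$).** Suppose that Assumptions 5.1, 5.2 and 5.5 hold. With probability at least $1-\delta$, the last iterate of the same run satisfies
$$\|Q(\cdot\,;W_T,\theta_T)-Q^*\|_\mu\le\frac{2\epsilon_{\rm app}}{\beta}+\epsilon .$$

**Remark 5.7.** The bound transfers to the greedy policy $\hat\pi$ of the output $Q$. Indeed, $V^*-V^{\hat\pi}=\sum_{j\ge0}(\gamma P^{\hat\pi})^jg$ with $0\le g\le2\max_a|Q-Q^*|$. The argument for (3.1) bounds the $L^2$ norm of $\gamma P^{\hat\pi}$ by $1-\beta$. Thus $\|V^*-V^{\hat\pi}\|_\mu\le2\|Q-Q^*\|_\mu/(\beta\sqrt{\pi_{\min}})$.

Call the MDP *$L$-latent*, for $L\ge1$, if the reward and the law of $z'=U^\top x'$ depend on $(x,a)$ only through $(z,a)$, and both are $L$-Lipschitz in $z$. For the law, we use total variation distance.

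**Corollary 5.8.** Consider an $L$-latent MDP satisfying Assumption 5.1. With a random ReLU head of width at most $(2L/\epsilon)^C$ and at most $d(2L\log d/\epsilon)^C$ transitions, an estimate with $\|Q-Q^*\|_\mu\le\epsilon$ is obtained with probability at least $0.99$:

1. by Algorithm 1 alone, if Assumption 5.5 holds;
2. for every $\gamma\in(0,1)$, by Algorithm 1 followed by $O(\log(2/\epsilon))$ rounds of clipped fitted Q-iteration on the last layer.

We now show that neither learned features nor bootstrapping can be dispensed with. For a unit vector $u\in\mathbb R^d$ and $\omega\ge1$, define an MDP $\mathcal M_u$ with actions $\pm1$ and uniform $\pi$. Write $z=u^\top x$, and let $x_\perp$ be the component of $x$ orthogonal to $u$. With independent standard Gaussian $\xi$ and $\xi_\perp$, set
$$z'=\frac z2+\frac{\sqrt3}{2}\,a|\xi|,\qquad x_\perp'=\frac{x_\perp}{4}+\frac{\sqrt{15}}{4}\,\xi_\perp,$$
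$$r(x,a)=\frac a2\cos(\omega z)-\frac\gamma2\,\mathbb E\big[\,|\cos(\omega z')|\ \big|\ z,a\big].$$
The Bellman equation gives $Q^*(x,a)=\frac a2\cos(\omega z)$, so $\|Q^*\|_\mu^2\ge1/8$. Note that $\mu$ does not depend on $u$. Call a function $Q$ *accurate* if $\|Q-Q^*\|_\mu\le1/4$.

A *supervised statistical query learner* (Kearns, 1998) adaptively chooses measurable functions $f$ with values in $[-1,1]$. It receives each expectation $\mathbb E_\mu f(x,a,r(x,a),Q^*(x,a))$ up to an error of at most $\tau\le1$.

**Theorem 5.9 (exponential separations).** Let $d\ge4$, let $u$ be uniform on the sphere, and put $\chi=e^{-\omega^2/2}+e^{-d/16}$.

1. **Q-learning.** If $\gamma^2<1/2$, then for every $u$, Algorithm 1 with a random ReLU head returns an accurate function with probability at least $0.99$, using $d(2\omega\log d)^C$ transitions. The procedure of Corollary 5.8(2) does so for every $\gamma$.
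2. **Fixed features.** Let $\mathcal F$ be independent of $u$. Suppose it is either a linear space of dimension $N$, or a class $\{\langle w,\psi\rangle:|w|^2\le N\}$ with $\psi$ valued in a separable Hilbert space and $\mathbb E_\mu|\psi|^2\le1$. Then $\mathcal F$ contains an accurate function with probability at most $CN\chi$.
3. **Exact supervision.** For every supervised statistical query learner making $N$ queries, there are valid answers under which its output is accurate with probability at most $C(N+1)\chi/\tau^2$.

**Remark 5.10.** For $\omega=\log d$, Q-learning uses $\tilde O(d)$ transitions, while both lower bounds are $d^{\Omega(\log d)}$. For $\omega=\sqrt d$, it runs in polynomial time, while both lower bounds are $e^{\Omega(d)}$. Part 2 covers the linearization of a network of any depth.

Part 3 covers any architecture and any per-sample loss with bounded gradients, when the gradients have errors of size $\tau$. The comparison is fair in this respect: our proof uses the data only through Lemma 6.1, so it also tolerates arbitrary gradient errors of inverse-polynomial size. Part 3 is not a bound against all sample-based algorithms. In particular, a method designed for this model could recover $u$ from the lag-one covariance. Our result is that Q-learning does the equivalent by itself.

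## 6 Proof of the Main Results

We first state five lemmas, which are proved in Appendix A. Let $\bar g_t^W,\bar g_t^\theta$ be the expected semi-gradients at $(W_t,\theta_t)$ over an independent stationary transition, and let $s_t=1+|\theta_t|$. The first lemma controls the Markovian noise.

**Lemma 6.1.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $t<T$, we have $\varsigma\|\Xi_t\|_F\le\alpha^2$ and
$$|g_t^\theta-\bar g_t^\theta|\le\alpha^4s_t,\qquad\|g_t^W-\bar g_t^W\|_F\le\alpha^4s_t^2,\qquad\|(g_t^W-\bar g_t^W)U\|_F\le\frac{\alpha^4s_t^2}{\sqrt d}.$$

The next lemma identifies the effect of bootstrapping. Its right-hand side vanishes when $\gamma=0$.

**Lemma 6.2.** Let $V$ be Lipschitz and let $W$ have orthonormal rows. Put $y=Wx$, $y'=Wx'$ and $S=WAW^\top$. Then
$$\mathbb E\big[(\gamma V(y')-V(y))\nabla V(y)x^\top\big](I-W^\top W)=\gamma\,B_V(S)\,WA(I-W^\top W).$$
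The matrix $B_V(S)$ is symmetric, and $0\preceq B_V(\kappa I)\preceq B_V(S)\preceq B_V(I)$.

The encoder also rotates within its row space. We remove this rotation by a change of frame.

**Lemma 6.3.** There are orthogonal matrices $O_t$, determined by the history before iteration $t$, with the following property. Fix $i\le k$ and define
$$\tilde W_t=O_tW_t,\qquad S_t=\tilde W_tA\tilde W_t^\top,\qquad G_t=\tilde W_tA(I-\tilde W_t^\top\tilde W_t)A\tilde W_t^\top\succeq0,$$
as well as $h_t=\tilde W_tu_i$ and $\zeta_t=O_t\Xi_tu_i$. On $\mathcal E$,
$$S_{t+1}=S_t+\alpha(B_tG_t+G_tB_t)+O(\alpha^2R^4),\tag{6.1}$$
$$h_{t+1}=h_t+\alpha B_t(\rho_iI-S_t)h_t+O\Big(\alpha^2R^4|h_t|+\frac{\alpha^5R^2}{\sqrt d}\Big)+\varsigma_t\big(I+O(\alpha R^2)\big)\zeta_t .\tag{6.2}$$
The matrices $B_t$ are symmetric, $B_t\succeq0$ for $t<T$, and $cI\preceq B_t\preceq CI$ for $t<T_1$.

We measure progress by the deficit $D_t=\rho_1+\dots+\rho_k-\operatorname{tr}S_t$. Divide the first $T_1$ iterations into $J$ *windows* of length $2\ell+1$. Each window has one perturbed step, in its middle.

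**Lemma 6.4.** There are a constant $c_0>0$ and events $E_1,\dots,E_J$ with the following properties. The event $E_j$ is determined by the end of window $j$, and has probability at least $c\lambda^k$ given the history before that window. On $\mathcal E\cap E_j$, if the window starts at time $s$ and $D_s>k\lambda$, then $\|S_t-S_s\|>c_0\lambda^2$ for some $s\le t\le s+2\ell+1$.

The last lemma concerns the random ReLU head.

**Lemma 6.5.** There is $b>0$, depending only on $k$ and $\kappa$, with the following property. For $L\ge1$ and $\epsilon\in(0,1)$, there are $m,R\le(2L/\epsilon)^C$ such that, with probability at least $0.995$:

- the random ReLU head satisfies Assumption 5.2;
- every $L$-Lipschitz $f:\mathbb R^k\to[-L,L]$ is within $\epsilon$ in $L^2(N(0,I_k))$ of some $w^\top\phi$ with $|w|\le R/|\mathcal A|$.

### 6.1 Proof of Theorem 5.3

We work on $\mathcal E$.

**The deficit barely increases.** Since $B_t$ and $G_t$ are positive semidefinite, $\operatorname{tr}(B_tG_t)\ge0$. Taking traces in (6.1) and using (5.2), we get
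$$D_t\le D_s+CT\alpha^2R^4\le D_s+\lambda\qquad(s\le t\le T).\tag{6.3}$$

**The deficit becomes small.** For $t<T_1$, the two-sided bound on $B_t$ gives $\|B_tG_t\|\le C\operatorname{tr}(B_tG_t)$. By (6.1),
$$\|S_{t+1}-S_t\|\le C(\operatorname{tr}S_{t+1}-\operatorname{tr}S_t)+C\alpha^2R^4 .$$
Since $0\le\operatorname{tr}S_t\le k$, summing gives $\sum_{t<T_1}\|S_{t+1}-S_t\|\le C$. Hence at most $C\lambda^{-2}$ windows contain a displacement larger than $c_0\lambda^2$.

The number of events $E_j$ that occur stochastically dominates a binomial variable with parameters $J$ and $c\lambda^k$. By Chebyshev's inequality and the choice of $J$, it exceeds the preceding count with probability at least $1-\delta/2$. In that case, Lemma 6.4 forces some window to start with $D_s\le k\lambda$. Then (6.3) gives $D_t\le(k+1)\lambda$ for all $T_1\le t\le T$.

**A small deficit implies alignment.** The numbers $|W_tu_j|^2$, over a full eigenbasis of $A$, lie in $[0,1]$ and sum to $k$. Therefore
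$$D_t\ge(\rho_k-\rho_{k+1})\sum_{j>k}|W_tu_j|^2\ge\kappa\,\|W_t(I-UU^\top)\|_F^2 .$$
Let $O$ be an orthogonal polar factor of $W_tU$, and let $\sigma_1,\dots,\sigma_k\in[0,1]$ be the singular values of $W_tU$. Then
$$\|W_tU-O\|_F^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\|W_t(I-UU^\top)\|_F^2 .$$
Thus $\|W_t-OU^\top\|_F^2\le2D_t/\kappa\le C\lambda$. ∎

### 6.2 Proof of Theorem 5.6

We work on the event used in Section 6.1. For a fixed $W$, write $Q_\theta=Q(\cdot\,;W,\theta)$ and let $F_W(\theta)$ be the expected semi-gradient in $\theta$. Then
$$\langle F_W(\theta),\theta'\rangle=\langle\mathcal TQ_\theta-Q_\theta,\,Q_{\theta'}\rangle_\mu .$$
Since $Wx$ is standard Gaussian, $\|Q_\theta\|_\mu\le C|\theta|$. By (3.1), $F_W$ is $C$-Lipschitz and
$$\langle F_W(\theta)-F_W(\theta'),\theta-\theta'\rangle\le-\beta\|Q_\theta-Q_{\theta'}\|_\mu^2.\tag{6.4}$$
As $\eta\le c\lambda$, the map $\Psi_W(\theta)=\Pi_\Theta((1-\eta\lambda)\theta+\eta F_W(\theta))$ is a contraction with factor $1-\eta\lambda/2$. Moreover, $|\Psi_W(0)|\le C\eta$.

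**The initialization is forgotten.** These bounds hold for every $W$, so Lemma 6.1 gives
$$|\theta_{t+1}|\le(1-\eta\lambda/2)|\theta_t|+C\eta+\eta\alpha^4s_t\le(1-\eta\lambda/4)|\theta_t|+C\eta .$$
Since $|\theta_0|\le(d/\alpha)^C$, the choice of $T$ yields $s_t\le C/\lambda$ for $t\ge T/2$.

**The encoder stops moving.** For any random vector $f$, Bessel's inequality gives
$$\|\mathbb E[fx^\top]\|_F^2\le\mathbb E|f|^2.\tag{6.5}$$
Together with Lemma 6.1, this shows that $\|g_t^W\|_F\le Cs_t^2$. For $t\ge T/2$, we obtain $\|W_{t+1}-W_t\|_F\le C\eta'\lambda^{-2}+2\alpha^2\le3\alpha^2$.

Put $W=W_{T/2}$ from now on. By (5.2), $\|W_t-W\|_F\le\lambda^3$ for $T/2\le t\le T$.

**The last layer converges.** For any $W'$ we have
$$\mathbb E|\phi(W'x)-\phi(Wx)|^2\le\|W'-W\|_F^2.\tag{6.6}$$
Hence $|F_{W_t}(\theta_t)-F_W(\theta_t)|\le Cs_t\lambda^3$, and so $|\theta_{t+1}-\Psi_W(\theta_t)|\le C\eta\lambda^2$ for $t\ge T/2$.

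The fixed point $\theta^\lambda$ of $\Psi_W$ has norm at most $C/\lambda$. The contraction property gives $|\theta_T-\theta^\lambda|\le C\lambda$. Using (6.6) again,
$$\|Q(\cdot\,;W_T,\theta_T)-Q_{\theta^\lambda}\|_\mu\le C\lambda.\tag{6.7}$$

**The fixed point is accurate.** By Theorem 5.3 and (6.6), there is $\theta^\circ$ with $|\theta^\circ|\le R$ such that
$$\|Q_{\theta^\circ}-Q^*\|_\mu\le\epsilon_1:=\epsilon_{\rm app}+CR\sqrt\lambda .$$
This point lies in $\Theta$. The fixed-point property of $\theta^\lambda$ therefore implies
$$\langle F_W(\theta^\lambda),\theta^\lambda-\theta^\circ\rangle\ge\lambda\langle\theta^\lambda,\theta^\lambda-\theta^\circ\rangle\ge-\lambda R^2/4 .$$
Let $e=\|Q_{\theta^\lambda}-Q_{\theta^\circ}\|_\mu$. By (3.1), $\|\mathcal TQ_{\theta^\circ}-Q_{\theta^\circ}\|_\mu\le(2-\beta)\epsilon_1$. By (6.4), the left-hand side above is then at most $-\beta e^2+(2-\beta)\epsilon_1e$. Solving for $e$ gives
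$$\|Q_{\theta^\lambda}-Q^*\|_\mu\le e+\epsilon_1\le\frac{2\epsilon_1}{\beta}+R\sqrt{\lambda/\beta}.$$
Combining this with (6.7) and $\lambda=c\epsilon^2/R^2$ proves the theorem. ∎

### 6.3 Proof of Corollary 5.8

Let $H=1/(1-\gamma)$. If $Q$ is a function of $(z,a)$ bounded by $H$, then so is $\mathcal TQ$, and $\mathcal TQ$ is $CL$-Lipschitz in $z$. The same is true of $Q^*=\lim_j\mathcal T^j0$. These properties are preserved by rotations of $z$. Lemma 6.5, applied to each action, therefore gives $\epsilon_{\rm app}\le c\epsilon$. Part 1 follows from Theorem 5.6.

For part 2, we use the $L^p$ error propagation of Munos and Szepesvári (2008). Choose $p\ge2$ with $\gamma\pi_{\min}^{-1/p}<1$. Apply Lemma 6.5 and Theorem 5.3 with accuracy $\epsilon'=c\epsilon^{p/2}$ and $\delta=0.001$, and freeze $W=W_T$.

Start from $Q_0=0$. In round $j$, fit $Q(\cdot\,;W,\theta)$ over $|\theta|\le R$ by least squares to the targets $r_i+\gamma\max_aQ_j(x_{i+1},a)$ on the next $n$ transitions. Let $Q_{j+1}$ be the fit clipped to $[-H,H]$.

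Let $\tilde Q_j$ be $Q_j$ with $W$ replaced by the nearest matrix $OU^\top$. By (3.1) and (6.6), $\|\mathcal TQ_j-\mathcal T\tilde Q_j\|_\mu\le C\epsilon'$. The function $\mathcal T\tilde Q_j$ is bounded and $CL$-Lipschitz in $z$. Lemma 6.5 and (6.6) then show that $\mathcal TQ_j$ is within $C\epsilon'$ of the regression class.

Up to a term independent of $\theta$, the empirical loss is a quadratic form whose coefficients are averages of $\nabla_\theta Q\nabla_\theta Q^\top$ and of the target times $\nabla_\theta Q$. These satisfy the moment and envelope bounds in Appendix A.1. With probability at least $1-\delta$, they are thus within $C\alpha^4$ of their means in every round. The excess risk is then at most $C\alpha^4R^2\le(\epsilon')^2$, so
$$\|Q_{j+1}-\mathcal TQ_j\|_\mu\le C\epsilon'.$$
Both functions are bounded by $H$, so their $L^p(\mu)$ distance is at most $C(\epsilon')^{2/p}$. By (3.1), $\mathcal T$ is a contraction in $L^p(\mu)$. After $O(\log(2/\epsilon))$ rounds, $\|Q_j-Q^*\|_\mu\le\|Q_j-Q^*\|_{L^p(\mu)}\le\epsilon$. ∎

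### 6.4 Proof of Theorem 5.9

**Part 1.** Under $\pi$, the variable $a|\xi|$ is standard Gaussian. Hence Assumption 5.1 holds with $k=1$, $A=(I+uu^\top)/4$ and $\kappa=1/4$. The MDP is $C\omega$-latent, so Corollary 5.8 applies.

**A correlation bound.** For an integer $j\ne0$, let $e_{j,u}(x)=\exp(\mathrm ij\omega u^\top x)$. In the Gaussian $L^2$ space,
$$\langle e_{j,u},e_{j,u'}\rangle=\exp(-j^2\omega^2|u-u'|^2/2).$$
This kernel is positive, and its average $\chi_j$ over $u'$ does not depend on $u$. By the Schur test,
$$\mathbb E_u|\langle f,e_{j,u}\rangle|^2\le\chi_j\|f\|_{L^2}^2.\tag{6.8}$$

Put $s=|u-u'|$. The sum $\sum_{j\ne0}e^{-j^2\omega^2s^2/2}$ is at most $Ce^{-\omega^2/2}$ when $s\ge1$, and is always at most $C/s$. On the sphere, $\mathbb P(s<1)\le e^{-d/8}$ and $\mathbb Es^{-2}=(d-2)/(2(d-3))\le1$. Cauchy–Schwarz gives
$$\sum_{j\ne0}\chi_j\le C\chi.\tag{6.9}$$
In particular, $\mathbb E_u\langle f,Q^*\rangle_\mu^2\le C\chi\|f\|_\mu^2$ for every $f\in L^2(\mu)$.

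**Part 2.** Suppose that $\mathcal F$ is a linear space. Summing the last bound over an orthonormal basis shows that the projection of $Q^*$ onto $\mathcal F$ has expected squared norm at most $CN\chi$. If $\mathcal F$ contains an accurate function, this squared norm is at least $1/8-1/16$.

For the second class, summing over the coordinates of $\psi$ gives $\mathbb E_u|\mathbb E_\mu[\psi Q^*]|^2\le C\chi$. An accurate $Q$ satisfies $\langle Q,Q^*\rangle_\mu\ge1/32$, which forces $|\mathbb E_\mu[\psi Q^*]|^2\ge c/N$. Markov's inequality concludes both cases.

**Part 3.** The function $|\cos(\omega z')|$ has period $\pi/\omega$, and $z'$ depends on $z$ through $z/2$. Thus both $r$ and $Q^*$ are fixed functions of $a$ and the phase $\varphi=\omega u^\top x\bmod2\pi$. After averaging over $a$, every query has the form $\mathbb E_xf(x,\omega u^\top x)$, with $|f|\le1$ and $f$ periodic in its second argument.

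Let $f_j(x)$ be the Fourier coefficients of $f$ in $\varphi$. If $f$ is a trigonometric polynomial, then (6.8), (6.9) and Parseval's identity give
$$\Big(\mathbb E_u\big|\mathbb E_xf(x,\omega u^\top x)-\mathbb E_xf_0(x)\big|^2\Big)^{1/2}\le\sum_{j\ne0}\sqrt{\chi_j}\,\|f_j\|_{L^2}\le C\sqrt\chi .$$
The bound extends to measurable $f$ by Fejér means and dominated convergence, because $u^\top x$ has a density for each $x\ne0$.

Answer each query with $\mathbb E_xf_0(x)$ whenever this answer is valid, and truthfully otherwise. The run in which all answers are $\mathbb E_xf_0(x)$ is independent of $u$. By Chebyshev's inequality and a union bound, the actual run differs from it with probability at most $CN\chi/\tau^2$. Its output is accurate with probability at most $C\chi$, by part 2 applied to the span of that output. ∎

## 7 Conclusions

We proved that neural Q-learning can learn a representation, and then the optimal action-value function, from a number of transitions nearly linear in the dimension. The bootstrap term supplies the signal, and it succeeds on problems where fixed features and statistical queries to exact labels fail.

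The analysis has clear limits. It assumes a reversible Gaussian state process, a known $k$, frozen hidden layers and a large initial output. The powers of $1/\epsilon$ and $\log d$ depend on $k$ and are not optimized. In this regime the encoder selects the slowest directions whether or not they matter for the reward. The main open questions are whether the mechanism persists for non-Gaussian dynamics, and how it interacts with the reward at smaller initialization.

## Appendix A: Proof of Supporting Lemmas

### A.1 Proof of Lemma 6.1

By Markov's inequality, $\mathbb P(\varsigma\|\Xi_t\|_F>\alpha^2)\le k\alpha^2$. By (5.2), the union over $t<T$ has probability at most $\delta/4$.

Let $f$ be any of the following functions of a transition, where $\Delta$ is its TD error:
$$\Delta\nabla_\theta Q/s_t,\qquad\Delta\nabla_WQ/s_t^2,\qquad\sqrt d\,\Delta(\nabla_WQ)U/s_t^2 .$$
We have $|\Delta|\le Cs_t(1+|W_tx|+|W_tx'|)$ and $|\nabla_\theta Q|\le1+|W_tx|$. Also $\nabla_WQ=wx^\top$ for some $|w|\le s_t$. This gives two bounds.

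- For fixed parameters and a stationary transition, $\mathbb E|f|^2\le Cd$.
- For all parameters, $|f|\le C(1+|x|+|x'|)(1+|x|+\sqrt d\,|U^\top x|)$. This envelope has mean at most $Cd$.

The state chain contracts mean-zero functions in $L^2$ by the factor $\rho_1\le1-\kappa$, as the Hermite expansion shows. For fixed parameters, the covariance of $f$ at lag $j\ge1$ is thus at most $Cd(1-\kappa)^{j-1}$. A stationary sum of at most $n$ terms has variance at most $Cdn$.

The parameters depend on the past, which ends at the first state $x$ of the batch. Given this past, the state $j_0$ steps later has law $N(A^{j_0}x,I-A^{2j_0})$. By Pinsker's inequality, its expected total variation distance from $N(0,I)$ is at most $C\sqrt d(1-\kappa)^{j_0}$.

Bound the first $j_0$ terms of the batch by the envelope and Markov's inequality. Bound the remaining terms by coupling with a stationary chain and Chebyshev's inequality. The batch average of $f$ then deviates from its mean by more than $\alpha^4$ with probability at most
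$$C\Big(\frac{j_0d}{n\alpha^4}+\frac{d}{n\alpha^8}+\sqrt d\,(1-\kappa)^{j_0}\Big).$$
Take $j_0=\lceil C\log(dT/\delta)\rceil$. By the choice of $n$, this is at most $\delta/(12T)$. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 6.2

The vector $x^\circ=(I-W^\top W)x$ is centered and independent of $y$. Hence the term containing $V(y)\nabla V(y)$ contributes zero. Next,
$$y'=Sy+WAx^\circ+W(I-A^2)^{1/2}\xi,$$
and the last term is an independent nondegenerate Gaussian. Gaussian integration by parts in $x^\circ$ gives
$$\mathbb E[V(y')(x^\circ)^\top\mid y]=\mathbb E[\nabla V(y')^\top\mid y]\,WA(I-W^\top W).$$
Multiplying by $\gamma\nabla V(y)$ and averaging proves the identity.

The pair $(y,y')$ is exchangeable because $S$ is symmetric, so $B_V(S)$ is symmetric. Let $\nu_1,\dots,\nu_k\in[\kappa,1]$ be the eigenvalues of $S$. For $w\in\mathbb R^k$, expand $f=w^\top\nabla V$ in orthonormal Hermite polynomials in an eigenbasis of $S$. Then
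$$w^\top B_V(S)w=\mathbb E[f(y)f(y')]=\sum_{j\in\mathbb N_0^k}\hat f_j^{\,2}\prod_{i=1}^k\nu_i^{\,j_i}.$$
This expression is nonnegative and nondecreasing in each $\nu_i$. Replacing every $\nu_i$ by $\kappa$, or by $1$, gives the stated inequalities. ∎

### A.3 Proof of Lemma 6.3

**The drift.** Let $V_t=\bar\theta_t^\top\phi/\Lambda$. Since $\theta_t\in\Theta$, the function $V_t$ is $2R$-Lipschitz and $|V_t(y)|\le2R(1+|y|)$. Each difference $\theta_{t,a}^\top\phi-\Lambda V_t$ is $R$-Lipschitz and bounded by $R(1+|y|)$. Therefore
$$\Delta\,\nabla_WQ=\big[\Lambda^2(\gamma V_t(y')-V_t(y))\nabla V_t(y)+f\big]x^\top,\qquad|f|\le C\Lambda R^2(1+|y|+|y'|).$$
By (6.5), $f$ contributes at most $C\Lambda R^2$ to $\bar g_t^W$.

Write $W=W_t$, $K=WA(I-W^\top W)$ and $B=\gamma B_{V_t}(WAW^\top)$. Lemmas 6.1 and 6.2, with $s_t\le C\Lambda R$ and $\Lambda=\sqrt d/\alpha^4$, give
$$\eta'g_t^W=\alpha(\Gamma W+BK+N),\qquad\Gamma=\mathbb E\big[(\gamma V_t(y')-V_t(y))\nabla V_t(y)y^\top\big],$$
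where
$$\|\Gamma\|,\|B\|\le CR^2,\qquad\|N\|_F\le CR^2\alpha^4,\qquad\|NU\|_F\le CR^2\alpha^4/\sqrt d .$$

**The change of frame.** Let $X=W+\eta'g_t^W+\varsigma_t\Xi_t$, and put
$$Y=(I+\alpha\Gamma)^{-1}X=W+(I+\alpha\Gamma)^{-1}(\alpha BK+\alpha N+\varsigma_t\Xi_t).$$
Since $KW^\top=0$, we have $YY^\top=I+O(\alpha^2R^4)$. Hence $\operatorname{polar}(Y)=(I+O(\alpha^2R^4))Y$.

The matrices $X$ and $Y$ have the same row space, so their polar factors differ by an orthogonal matrix on the left. Set $O_0=I$ and define $O_{t+1}$ by
$$O_{t+1}W_{t+1}=O_t\operatorname{polar}(Y).$$
If $X$ is rank deficient, which can happen only outside $\mathcal E$, set $O_{t+1}=I$. Let $B_t=O_tBO_t^\top$.

Now $\operatorname{polar}(Y)=W+\alpha BK+O(\alpha^2R^4)$ and $O_tKAW^\top O_t^\top=G_t$, which gives (6.1). To obtain (6.2), multiply the formula for $\operatorname{polar}(Y)$ by $u_i$. Then use the bound on $NU$ and the exact identity
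$$Ku_i=(\rho_iI-WAW^\top)Wu_i .$$
This identity is what makes the second-order error proportional to $|h_t|$.

**The bounds on $B_t$.** Lemma 6.2 gives $B_t\succeq0$. Each iteration moves $\theta_t$ by at most $C\eta\Lambda R$. For $t\le T_1$, the choice of $\eta$ therefore makes $V_t-V_0$ Lipschitz with constant at most $\sqrt b/2$.

For a unit vector $w$, the map $V\mapsto(w^\top B_V(S)w)^{1/2}$ is a seminorm bounded by the Lipschitz constant. By Assumption 5.2 and Lemma 6.2, its value at $V_0$ lies in $[\sqrt b,1/\sqrt b]$. Hence $(\gamma b/4)I\preceq B_t\preceq(4/b)I$ for $t<T_1$. ∎

### A.4 Proof of Lemma 6.4

Consider the window starting at $s$. If $D_s\le k\lambda$, let $E_j$ be the whole space. Assume now that $D_s>k\lambda$.

**An unstable direction.** Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $S_s$. Let $i$ be the first index with $\nu_i<\rho_i-\lambda$. For $l<i$, we have $\nu_l\ge\rho_l-\lambda\ge\rho_i+\lambda$, because $\lambda\le\kappa/2$.

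Thus all eigenvalues of $M=\rho_iI-S_s$ have modulus in $[\lambda,1]$, and at least one is positive. We follow the indefinite quadratic form $q(h)=h^\top Mh$ along $h_t=\tilde W_tu_i$. Note that $|q(h_t)|\le|h_t|^2\le1$.

**The event.** Let $t^*=s+\ell$ be the perturbed step. Choose a unit eigenvector $w$ of $M$ with positive eigenvalue, with the sign that makes $w^\top Mh_{t^*}\ge0$. Let $w'=Mh_{t^*}/|Mh_{t^*}|$, or any unit vector if $h_{t^*}=0$. Define
$$E_j=\big\{\,|\zeta_{t^*}-w-\lambda w'/8|\le\lambda/16\,\big\}.$$
Given the history before $t^*$, the vector $\zeta_{t^*}$ is standard Gaussian in $\mathbb R^k$. So $E_j$ has conditional probability at least $c\lambda^k$. On $E_j$,
$$|\zeta_{t^*}|\le2,\qquad q(\zeta_{t^*})\ge\lambda/2,\qquad\zeta_{t^*}^\top Mh_{t^*}\ge\lambda^2|h_{t^*}|/16.\tag{A.1}$$

Work on $\mathcal E\cap E_j$. Suppose, for a contradiction, that $\|S_t-S_s\|\le c_0\lambda^2$ throughout the window.

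**Growth of the form.** Let $h_t^+$ be the right-hand side of (6.2) without its last term. Then
$$h_t^+=h_t+\alpha B_tMh_t+\alpha e_t,\qquad|e_t|\le C(c_0\lambda^2+\alpha R^4)|h_t|+C\alpha^4R^2/\sqrt d .$$
The leading term of $q(h_t^+)-q(h_t)$ is
$$2\alpha(Mh_t)^\top B_t(Mh_t)\ge c\alpha\lambda^2|h_t|^2,$$
and this holds however $B_t$ varies. The other terms are at least $-2\alpha|h_t||e_t|-C\alpha^2(|h_t|^2+|e_t|^2)$.

Take $c_0$ small. Young's inequality and (5.2) give, with $\varrho=c\alpha\lambda^2$ and $q_0=\alpha^7/d$,
$$q(h_t^+)\ge q(h_t)+\varrho\,(|h_t|^2-q_0).$$
Since $|h_t|^2\ge\pm q(h_t)$, both of the following hold:
$$q(h_t^+)+q_0\ge(1-\varrho)(q(h_t)+q_0),\qquad q(h_t^+)-q_0\ge(1+\varrho)(q(h_t)-q_0).\tag{A.2}$$
The choice of $\ell$ ensures that $(1-\varrho)^\ell\le q_0$ and $(1+\varrho)^\ell q_0>1$.

**The contradiction.** We have $h_{t+1}=h_t^+$ at every step of the window except $t^*$. The first inequality in (A.2) therefore gives $q(h_{t^*}^+)\ge-2q_0$.

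At the perturbed step, (6.2) and (A.1) give
$$q(h_{t^*+1})\ge-2q_0+\frac{\varsigma\lambda^2}{8}|h_{t^*}|+\frac{\varsigma^2\lambda}{2}-C\alpha R^2\varsigma\,\big(|h_{t^*}|+\varsigma\big).$$
By (5.2), the right-hand side is at least $-2q_0+\varsigma^2\lambda/4$. Since $\varsigma^2=\alpha^6/d$, this is at least $2q_0$.

The second inequality in (A.2) now yields $q(h_{s+2\ell+1})\ge(1+\varrho)^\ell q_0>1$, which is impossible. ∎

### A.5 Proof of Lemma 6.5

Each probabilistic statement below holds with probability as close to one as desired, once the constants are chosen suitably.

**Nondegeneracy.** The map $\phi$ is $1$-Lipschitz. For large $m$, the law of large numbers gives $|\phi(0)|\le1$ and $|v|\le2\sqrt m$. The quantity $\mathbb E_y|\nabla V_0(y)|^2$ has mean at most one, so Markov's inequality bounds it by a constant.

Let $\mathsf g$ be the standard normal density. The degree-one Hermite component of $\nabla V_0$ is $y\mapsto Zy$, where
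$$Z=\mathbb E_y[\nabla V_0(y)y^\top]=m^{-1/2}\sum_jv_j\,\mathsf g(q_j)\,p_jp_j^\top .$$
By Appendix A.2, $B_{V_0}(\kappa I)\succeq\kappa Z^2$. The matrices $pp^\top$ span the symmetric matrices. By the central limit theorem, $Z$ therefore converges in law to a nondegenerate Gaussian symmetric matrix, which is almost surely invertible. This gives a value of $b$ that works for all large $m$.

**Approximation at infinite width.** Put $P=2L/\epsilon$, and let all norms be those of $L^2(N(0,I_k))$. Multiply $f$ by a Lipschitz cutoff supported in a ball of radius $CP$. Then convolve with a Gaussian of width $c/P$. The result $f_1$ satisfies $\|f-f_1\|\le\epsilon/3$, and its Fourier transform is bounded by $P^Ce^{-c|\xi|^2/P^2}$.

Fourier inversion in polar coordinates gives $f_1(y)=\mathbb E_p\psi_p(p^\top y)$, where $\psi_p,\psi_p',\psi_p''$ are bounded by $P^C$. Let $s=C\sqrt{\log P}$. Multiply $\psi_p$ by a smooth cutoff that equals one on $[-s,s]$ and vanishes outside $[-s-1,s+1]$, and call the product $\tilde\psi_p$.

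By the Gaussian tail bound, $f_2(y)=\mathbb E_p\tilde\psi_p(p^\top y)$ satisfies $\|f_1-f_2\|\le\epsilon/3$. Integrating by parts twice gives
$$f_2(y)=\mathbb E_{p,q}\Big[\frac{\tilde\psi_p''(-q)}{\mathsf g(q)}\max\{0,p^\top y+q\}\Big].$$
The weight in this expectation is bounded by $R_0=P^C$.

**Approximation at finite width.** We use an operator comparison in the manner of Bach (2017). Let $\mathcal K_m$ be the integral operator with kernel $\phi(y)^\top\phi(y')$, and let $\mathcal K=\mathbb E\mathcal K_m$. The expected squared Hilbert–Schmidt distance between them is at most $C/m$. Hence $\mathcal K\preceq\mathcal K_m+\iota I$ with $\iota=C/\sqrt m$, on an event that does not depend on $f$.

The representation above means that $f_2=\mathcal K^{1/2}g$ with $\|g\|\le R_0$. The ridge regression identity gives
$$\min_w\big\{\|f_2-w^\top\phi\|^2+\iota|w|^2\big\}=\iota\,\big\langle f_2,(\mathcal K_m+\iota I)^{-1}f_2\big\rangle\le\iota R_0^2 .$$
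Choose $m\le P^C$ so that $\iota R_0^2\le\epsilon^2/9$. The minimizer then has $|w|\le R_0$ and $\|f-w^\top\phi\|\le\epsilon$. Taking $R=\max\{|\mathcal A|R_0,2\sqrt m\}$ completes the proof. ∎

## References

- Agazzi, A. and Lu, J. (2021). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *MSML*.
- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Bietti, A., Bruna, J. and Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. Preprint.
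- Brandfonbrener, D. and Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. *JCSS*.
- Cai, Q., Yang, Z., Lee, J. D. and Wang, Z. (2019). Neural temporal-difference learning converges to global optima. *NeurIPS*.
- Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*.
- Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. Preprint.
- Damian, A., Lee, J. D. and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. *COLT*.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.
- Ke, Z., Wen, Z. and Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. *ICML*.
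- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M. G. and Dabney, W. (2023). Bootstrapped representations in reinforcement learning. *ICML*.
- Li, S., Zhang, D., Zou, D. and Zhang, W. (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- Lyle, C., Rowland, M., Ostrovski, G. and Dabney, W. (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Melo, F. S., Meyn, S. P. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*.
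- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. Preprint.
- Settai, H., Kozuno, T. and Ito, S. (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR*.
- Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Sutton, R. S. (1999). Open theoretical questions in reinforcement learning. *EuroCOLT*.
- Tang, Y. and Munos, R. (2023). Towards a better understanding of representation dynamics under TD-learning. *ICML*.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Watkins, C. and Dayan, P. (1992). Q-learning. *Machine Learning*.
- Wiskott, L. and Sejnowski, T. J. (2002). Slow feature analysis: unsupervised learning of invariances. *Neural Computation*.
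- Xu, P. and Gu, Q. (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*.
- Zhang, Y., Cai, Q., Yang, Z., Chen, Y. and Wang, Z. (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. *NeurIPS*.
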